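# THE CENTRAL PATH OF A DISCRETIZED SEMI-INFINITE LINEAR PROGRAM OVER THE POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

We study linear programs in which the unknown ranges over all polynomials of degree less than $n$ and each of $m$ constraints bounds its value at a real point. We also treat discrete Chebyshev approximation by such polynomials. For every choice of points, bounds and costs, each coordinate of the central path is shown to lie within a factor $m^{O(n)}$ of a piecewise linear function of the duality gap having $O(n^5m)$ pieces. It follows that a known interior point method, started near the central path, reaches an exact solution in $O(n^6m^{5/2}\log m)$ iterations. The result fails for general Chebyshev systems. For these we construct problems on which every polygonal path in a prescribed wide neighbourhood of the central path needs $m^{\Omega(\log m)}$ segments.

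*Key words:* Semi-infinite linear programming, discretizations, central path, straight line complexity, Chebyshev approximation, Chebyshev systems.

## 1. Introduction

Ferris and Philpott [9] extended the rescaling algorithm to semi-infinite linear programs, and tested it on Chebyshev approximation and one-sided $L_1$-approximation by polynomials. They proved convergence on a discretized index set under a rank condition, but found that the available rate estimate was accurate only very close to the optimum. Vanderbei [15] later showed that the undiscretized algorithm can converge to a non-optimal point, and Powell [11] showed that Karmarkar's algorithm can slow down as the grid is refined. Todd [13] and Tunçel and Todd [14] examined which interior point methods have a limit under refinement.

In this paper we ask whether the structure of these approximation problems bounds the number of interior point iterations, whatever the numerical data. For general linear programs there is no polynomial bound of this kind, since the central path can force exponentially many steps [1]. (A recent preprint [17] announces a strongly polynomial algorithm for all linear programs. We do not use it, and it does not affect that lower bound.)

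Polynomial bounds for following the path are known for a few classes, which are reviewed in [7]. The principal ones are matrices whose condition measure, after the best scaling, is at most exponential [5, 16], and problems with two variables in each inequality [6]. The first class contains Vandermonde matrices on equally spaced grids. On general grids the measure is unbounded, because the cross-ratios of grid points are quotients of products of minors and are unchanged by scaling. We obtain a polynomial bound for all grids. We then show that the Chebyshev property, on which the classical theory of these problems rests, is not enough to give such a bound.

We first fix the way in which the path is to be measured. Consider

$$\text{LP}\qquad \text{minimize } c^{\mathrm T}x,\quad \text{subject to } z=Bx-b\ge 0,$$

with $m\ge2$ constraints, and suppose that it has an optimal solution. A vector $y$ is dual feasible if $B^{\mathrm T}y=c$ and $y\ge0$. The *gap* of a feasible $x$ is the excess of $c^{\mathrm T}x$ over the optimal value. The *duality gap* of a feasible pair is $z^{\mathrm T}y=c^{\mathrm T}x-b^{\mathrm T}y$.

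For $0<\rho\le1$, the wide neighbourhood $\mathcal N(\rho)$ consists of the feasible pairs with $z_iy_i\ge\rho\,z^{\mathrm T}y/m$ for all $i$. Taking $\rho=1$ and a positive duality gap gives the central path. Following Allamigeon, Dadush, Loho, Natura and Végh [2], we put

$$Z_k(g)=\sup\{z_k : x \text{ is feasible with gap at most } g\},\qquad g\ge0 .$$

These functions describe the path, since a pair in $\mathcal N(\rho)$ with duality gap $g>0$ satisfies

$$\frac{\rho}{2m}Z_k(g)\le z_k\le Z_k(g). \tag{1}$$

The second inequality is clear. For the first, a slack vector $z'$ with gap at most $g$ has $z'_ky_k\le z'^{\mathrm T}y\le 2g\le 2mz_ky_k/\rho$.

The *straight line complexity* $\mathrm{SLC}_\eta(Z_k)$ is the least number of pieces of a continuous piecewise linear function lying between $\eta Z_k$ and $Z_k$. It is taken to be $1$ if $Z_k\equiv\infty$. We use the following result, in the form stated in [7, Theorem 1.6].

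**Theorem A** [2]. *There is an interior point method with the following property. Started at a strictly feasible pair with $\sum_i(mz_iy_i/z^{\mathrm T}y-1)^2\le 1/36$, it finds optimal solutions of LP and its dual in*

$$O\Big(\sqrt m\,\log(m/\eta)\sum_{k=1}^m \mathrm{SLC}_\eta(Z_k)\Big)$$

*iterations, for every $\eta\in(0,1]$.*

Section 2 reduces the estimation of $Z_k$ to a recursion on a tree. Section 3 analyses the recursion and proves the upper bound (Theorem 1). Section 4 gives the lower bound for Chebyshev systems (Theorem 2).

## 2. Linear programs over the polynomials

### 2.1. The two problems

Let $\Pi_n$ be the space of real polynomials of degree less than $n$. Let $s_1,\dots,s_m$ be real points, not necessarily distinct, and let $w_1,\dots,w_m$ be non-zero numbers of either sign. For a linear functional $c$ on $\Pi_n$, our first problem is

$$\begin{array}{lll}\text{PLP}&\text{minimize}&c(p),\\ &\text{subject to}&w_ip(s_i)\ge b_i,\quad i=1,\dots,m,\\ &&p\in\Pi_n .\end{array}$$

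Every discretization of one-sided $L_1$-approximation from $\Pi_n$ has this form. The dual of PLP is a discrete moment problem. For given numbers $\omega_i\ge0$, our second problem is

$$\begin{array}{lll}\text{CAP}&\text{minimize}&h,\\ &\text{subject to}&\omega_ih+w_ip(s_i)\ge b_i,\quad i=1,\dots,m,\\ &&p\in\Pi_n,\ h\in\mathbb R .\end{array}$$

This includes weighted Chebyshev approximation with side constraints on the values of $p$.

Since the $w_i$ are arbitrary, both problems also cover rational functions with a fixed denominator. The half-angle substitution then covers trigonometric polynomials. It is essential, however, that $p$ ranges over the whole of $\Pi_n$. If subspaces were allowed, interpolation would turn every linear program into an instance of PLP.

### 2.2. A parametric extremal problem

Both problems lead to functions of the form

$$V(g)=\sup\{w_0q(s_0): q\in\Pi_n,\ w_iq(s_i)\le u_i+u_i'g,\ i=1,\dots,M\},\qquad u_i,u_i'\ge0, \tag{2}$$

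with $M\le 2m$ and a new list of points and non-zero weights. To see this, let $p^*$ be optimal with slack vector $z^*$, and write $q=p-p^*$.

For CAP, raising $h$ until the gap equals $g$ decreases no slack. Hence

$$Z_k(g)=z_k^*+\omega_kg+V(g), \tag{3}$$

where $V(g)$ is the supremum of $w_kq(s_k)$ subject to $-w_iq(s_i)\le z_i^*+\omega_ig$ for all $i$.

For PLP, let $y^*$ be an optimal dual solution. Then the gap is $\sum_i y_i^*z_i$, and $z_i=w_iq(s_i)$ whenever $y_i^*>0$. Let $V(g)$ be the supremum of $w_kq(s_k)$ subject to

$$-w_iq(s_i)\le z_i^*\ \text{ for all } i,\qquad w_iq(s_i)\le g/y_i^*\ \text{ if } y_i^*>0 .$$

A feasible $p$ with gap at most $g$ satisfies these constraints. Conversely, if $q$ satisfies them, then $p^*+q/m$ is feasible with gap at most $g$. Thus

$$Z_k(g)\le z_k^*+V(g)\le mZ_k(g). \tag{4}$$

We now normalize (2). A constraint at $s_0$ with $w_iw_0<0$ does not affect $V$. The other constraints at $s_0$ bound the objective directly. Since the feasible set is convex and contains $0$, their only effect is to replace $V$ by its minimum with at most $M$ affine functions of $g$. We set them aside until the proof of Theorem 1.

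Next replace $q$ by the polynomial $w_0\tau^{n-1}q(s_0+1/\tau)$ in the variable $\tau$. The objective becomes the coefficient of $\tau^{n-1}$. After a positive rescaling the constraints read

$$\sigma_iq(\tau_i)\le u_i+u_i'g,\qquad \sigma_i=\pm1,\quad \tau_i=1/(s_i-s_0).$$

A *pattern* is a finite alternating string of signs, possibly empty. There are two patterns of each positive length, and a pattern is a substring of every longer one. A *reference* is a set of constraints at distinct points whose signs $\sigma_i$, read in increasing order of $\tau_i$, form a pattern. Let $\alpha^*$ be the pattern of length $n$ which ends in $+$. The next lemma is a form of the classical formula of de la Vallée Poussin.

**Lemma 1.** *With the minimum taken over the references $T$ having pattern $\alpha^*$,*

$$V(g)=\min_T\ \sum_{i\in T}\frac{u_i+u_i'g}{\prod_{j\in T,\,j\ne i}|\tau_i-\tau_j|}.$$

*If there is no such reference, then $V\equiv\infty$.*

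**Proof.** By duality, $V(g)$ is the minimum of $\sum y_i(u_i+u_i'g)$ over those $y\ge0$ for which $\sum y_i\sigma_iq(\tau_i)$ is the coefficient of $\tau^{n-1}$ in every $q\in\Pi_n$. A basic solution uses at most $n$ constraints, at distinct points. It cannot use fewer, since some monic polynomial of degree $n-1$ would vanish at all of them. Lagrange interpolation therefore gives $y_i\sigma_i=1/\prod_{j\ne i}(\tau_i-\tau_j)$. These $y_i$ are non-negative exactly when the signs form $\alpha^*$. □

### 2.3. The tree of the grid

We arrange the distinct points $\tau_i$ in an ordered binary tree. The root is the set of all the points. A vertex with at least two points is cut, at a widest interval between consecutive points, into a left child and a right child. Constraint $i$ *belongs to* each vertex containing $\tau_i$.

Choose numbers $\delta_v$ which decrease strictly from parent to child. When $v$ is not a leaf, we require $\delta_v$ to be within $1$ of the logarithm of the width of its cut. Put $L_v=\delta_{v'}-\delta_v>0$, where $v'$ is the parent of $v$, and put $L_v=1$ at the root. If $i\wedge j$ denotes the vertex whose cut separates $\tau_i$ from $\tau_j$, then

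$$\big|\log|\tau_i-\tau_j|-\delta_{i\wedge j}\big|\le1+\log M. \tag{5}$$

Let $\Lambda$ be the additive group generated by the numbers $\delta_v$ and $L_v$. All congruences below are modulo $\Lambda$. Write $g=e^{2\gamma}$, and put

$$\beta_i(\gamma)=\max\{a_i-\gamma,\ a_i'+\gamma\},$$

where $a_i$ and $a_i'$ are within $1$ of $\log u_i$ and $\log u_i'$, with $\log0=-\infty$. Since $\Lambda$ is countable, we can choose the finite numbers among the $a_i,a_i'$ to be pairwise incongruent. The corresponding functions $a_i-\gamma$ and $a_i'+\gamma$ are called *lines*. A line belongs to the same vertices as its constraint.

Let $\Lambda'$ be the group generated by $\Lambda$ and the finite $a_i,a_i'$. We call $\gamma$ *generic* if $2\gamma\notin\Lambda'$. At a generic $\gamma$, different lines have incongruent values.

For a vertex $v$ and a non-empty pattern $\alpha$ of length $|\alpha|$, define functions of $\gamma$ by

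$$f_v(\alpha)=\min_T\ \max_{i\in T}\Big[\beta_i+|\alpha|\delta_v-\sum_{j\in T,\,j\ne i}\delta_{i\wedge j}\Big],\qquad \hat f_v(\alpha)=f_v(\alpha)+|\alpha|L_v . \tag{6}$$

Here $T$ runs over the references with pattern $\alpha$ whose members belong to $v$, and an empty minimum is $+\infty$. For the empty pattern both functions are $-\infty$.

Each of these functions is either identically $\pm\infty$, or continuous and piecewise linear with slopes $\pm1$. Each finite value is congruent to the value of a line belonging to $v$.

Put $F=f_{\rm root}(\alpha^*)$ and $H(g)=\exp(\gamma+F(\gamma)-n\delta_{\rm root})$. In Lemma 1, replace the sum by its largest term, replace $u_i+u_i'g$ by $e^{\gamma+\beta_i(\gamma)}$, and use (5). This gives

$$m^{-Cn}H\le V\le m^{Cn}H \tag{7}$$

for an absolute constant $C$. Where $F$ has slope $-1$ the function $H$ is constant, and where $F$ has slope $+1$ it is proportional to $g$. It therefore remains to count the pieces of $F$.

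For a non-empty pattern $\alpha$, let $\alpha^+$ be the pattern obtained by appending two signs. It has the same first and last signs as $\alpha$.

**Lemma 2.** *The following statements hold, and they remain true if any of the $\beta_i$ are replaced by $\pm\infty$ or by one of their own lines.*

(i) *If $\alpha'$ is a substring of $\alpha$, then $f_v(\alpha')\le f_v(\alpha)$ and $\hat f_v(\alpha')\le\hat f_v(\alpha)$.*

(ii) *If $v$ has left child $v_1$ and right child $v_2$, then*

$$f_v(\alpha)=\min_{\alpha=\alpha_1\alpha_2}\max\{\hat f_{v_1}(\alpha_1),\hat f_{v_2}(\alpha_2)\}.$$

(iii) *If $f_v(\alpha)$ is finite, then $f_v(\alpha^+)>f_v(\alpha)$ at every generic $\gamma$.*

**Proof.** Deleting $j$ from $T$ changes the term of another member $i$ in (6) by $\delta_{i\wedge j}-\delta_v\le0$. This proves (i).

For (ii), divide $T$ between the two children. Members $i$ and $j$ in different children have $i\wedge j=v$, so the contribution of $j$ to the term of $i$ cancels.

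For (iii), we may suppose that $f_v(\alpha^+)$ is finite. Take a reference attaining it. Since $\gamma$ is generic, exactly one of its terms is largest. Delete that member and an adjacent one. The result has pattern $\alpha$, and none of the remaining terms has increased. □

## 3. Counting the pieces

A direct induction with Lemma 2(ii) loses a factor depending on $n$ at every level of the tree. We avoid this by following a single curve down the tree, and counting only its meetings with the functions (6).

Call a real function of $\gamma$ a *curve* if it is Lipschitz with constant $1$. For a curve $\psi$ and a vertex $v$, define

$$P_v\psi=\max_{\alpha\ne\emptyset}\ \min\{f_v(\alpha),\ \psi-|\alpha|L_v\}.$$

Since $f_v(\alpha)=+\infty$ for all long patterns, the maximum is attained, and $P_v\psi$ is again a curve.

**Lemma 3.** *Fix $\gamma$, and put $\varphi=P_v\psi$ and $\theta=(\psi-\varphi)/L_v$. Some pattern $\alpha_0$ has $|\alpha_0|\le\theta$ and $f_v(\alpha_0)\ge\varphi$. Moreover:*

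(i) *if $|\alpha|<\theta$, then $f_v(\alpha)\le\varphi$ and $\hat f_v(\alpha)<\psi$;*

(ii) *if $|\alpha|>\theta$, then $f_v(\alpha)\ge\varphi$ and $\hat f_v(\alpha)>\psi$;*

(iii) *if $|\alpha|=\theta$, then $\hat f_v(\alpha)-\psi=f_v(\alpha)-\varphi$.*

*In particular, $\hat f_v(\alpha)=\psi$ implies that $f_v(\alpha)=\varphi=\psi-|\alpha|L_v$.*

**Proof.** Take for $\alpha_0$ a pattern attaining the maximum. If $|\alpha|<\theta$, then $\psi-|\alpha|L_v>\varphi$, and the definition of $\varphi$ forces $f_v(\alpha)\le\varphi$. If $|\alpha|>\theta$, then $\alpha$ contains $\alpha_0$, so $f_v(\alpha)\ge\varphi$. The other assertions follow from the identity

$$\hat f_v(\alpha)-\psi=f_v(\alpha)-\varphi+(|\alpha|-\theta)L_v. \tag{8}$$

□

We first use this to show that at most $n$ lines matter at any one time.

**Lemma 4.** *Suppose that $F$ is finite. The real axis can be cut at no more than $5M$ points so that the following holds on each resulting open interval $J$. We can replace at most $n$ of the $\beta_i$ by one of their own lines, and every other $\beta_i$ by $+\infty$ or $-\infty$, without changing $F$ on $J$.*

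**Proof.** Put $\psi_{\rm root}=F$, and put $\psi_v=P_v\psi_{v'}$ when $v'$ is the parent of $v$. If a line $\lambda$ belongs to the leaf $v$, then $\lambda+\delta_v-\psi_v$ is monotone. Its sign (negative, zero or positive) therefore changes at no more than two points. Cut the axis at all these points and at the corners of the $\beta_i$. This makes at most $5M$ cuts.

On an interval $J$, each $\beta_i$ is a single line or $-\infty$. If $v$ is its leaf, then $\beta_i+\delta_v-\psi_v$ has constant sign on $J$. Replace $\beta_i$ by $-\infty$ if this sign is negative, and by $+\infty$ if it is positive. If it is zero, *keep* the line.

We claim that, on $J$, every inequality $f_v(\alpha)\le\psi_v$ or $f_v(\alpha)\ge\psi_v$ which held before the replacement also holds after it. This is clear at the leaves. Suppose that it is true at $v$. By Lemma 3 and (8), it is then true of the inequalities between $\hat f_v(\alpha)$ and $\psi_{v'}$. Lemma 2(ii) carries these from two children to their parent, which proves the claim. At the root both inequalities hold for $\alpha^*$, so $F$ is unchanged on $J$.

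To count the kept lines, fix a generic $\gamma\in J$. Among the kept lines belonging to $v$, let $k_v$ be the number whose values are not congruent to $\psi_v$. Let $\hat k_v$ be the number whose values are not congruent to $\psi_{v'}$. At most one line is congruent to $\psi_v$, so $\hat k_v\le k_v+1$. We show by induction that

$$f_v(\alpha)<\psi_v\quad\text{whenever } |\alpha|\le k_v. \tag{9}$$

At a leaf we have $k_v=0$, and (9) is trivial. Suppose that (9) holds at $v$. The pattern $\alpha_0$ of Lemma 3 shows that $\theta\ge k_v+1$. If $\theta$ is an integer, then $\psi_{v'}$ and $\psi_v$ are congruent and $\hat k_v=k_v$. If it is not, then $\theta>k_v+1$. In both cases $\hat k_v<\theta$, and so $\hat f_v(\alpha)<\psi_{v'}$ whenever $|\alpha|\le\hat k_v$. Now $k_{v'}$ is the sum of $\hat k_v$ over the two children of $v'$. Hence Lemma 2(ii) gives (9) at $v'$.

Since $f_{\rm root}(\alpha^*)=\psi_{\rm root}$, it follows that $k_{\rm root}\le n-1$. Thus at most $n$ lines are kept. □

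Call a finite set in the plane *shallow* if the chord joining any two of its points has slope strictly between $-1$ and $1$. Let $W(v)$ be the supremum of the sizes of shallow sets contained in the union of the graphs of the finite functions $\hat f_v(\alpha)$. The next lemma is the main step. It uses the heavy paths of Sleator and Tarjan [12].

**Lemma 5.** *Suppose that each $\beta_i$ is a single line or $\pm\infty$. If $\nu$ of these lines belong to $v$, then $W(v)\le15\nu^5$.*

**Proof.** At a leaf, the graphs lie on $\nu$ straight lines of slope $\pm1$, so $W(v)\le\nu$.

Otherwise take a path $v=v_\ell,v_{\ell-1},\dots,v_0$ down to a leaf, always passing to a child which has at least half of the lines of its parent. For $1\le r\le\ell$ let $e_r$ be the other child of $v_r$, and put $e_0=v_0$. We shall prove that

$$W(v)\le15S,\qquad\text{where } S=\sum_{r=0}^{\ell}W(e_r). \tag{10}$$

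This gives the lemma by induction. Indeed, suppose that $\nu_r$ lines belong to $e_r$. For $r\ge1$ we have $\nu_r\le\nu/2$, so $W(e_r)\le15\nu_r^5\le\nu_r\nu^4$. Also $W(e_0)\le\nu_0$. Hence $S\le\nu^5$.

Take a non-empty shallow set for $v$, with abscissae $\gamma_1<\gamma_2<\cdots$. By moving its points slightly along their graphs, we may assume that

$$2\gamma_t\notin\Lambda',\qquad 2(\gamma_t-\gamma_{t'})\notin\Lambda'\quad(t\ne t'). \tag{11}$$

Let $\psi$ be a curve through the points, and choose patterns $\alpha^t$ with $\hat f_v(\alpha^t)=\psi$ at $\gamma_t$. Put

$$\psi_{\ell+1}=\psi,\qquad \psi_r=P_{v_r}\psi_{r+1}\quad(1\le r\le\ell),\qquad \psi_0=\psi_1 .$$

*Step 1. We attach a label to each index $t$.* At $\gamma_t$, the value of $\psi$ is congruent to that of exactly one line $\lambda_t$. Let $e_{r(t)}$ be the vertex to which this line belongs.

By Lemma 3, $\psi_\ell$ is congruent to $\psi$ at $\gamma_t$ and equals $f_{v_\ell}(\alpha^t)$ there. By Lemma 2(ii), it equals a value of $\hat f$ at one of the children of $v_\ell$. Since $\gamma_t$ is generic, this is the child to which $\lambda_t$ belongs. Repeating the argument down the path shows that

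$$\psi_r(\gamma_t)\ \text{is congruent to}\ \lambda_t(\gamma_t)\quad\text{for all } r\ge r(t). \tag{12}$$

It also shows that the point $(\gamma_t,\psi_{r(t)}(\gamma_t))$ lies on the graph of some $\hat f_{e_{r(t)}}(\alpha)$. The *label* of $t$ is the vertical translate of $\lambda_t$ through this point. The translation is by an element of $\Lambda$, so the label determines $\lambda_t$ and $r(t)$.

*Step 2. There are at most $S$ labels.* Fix $r$, and take one point from Step 1 for each label with $r(t)=r$. These points lie on the curve $\psi_r$, so their chords have slopes in $[-1,1]$. Two of them have ordinates $a+\epsilon\gamma_t$ and $a'+\epsilon'\gamma_{t'}$, with $a,a'\in\Lambda'$ and $\epsilon,\epsilon'=\pm1$. If their chord has slope $\kappa=\pm1$, then

$$(\epsilon'-\kappa)\gamma_{t'}-(\epsilon-\kappa)\gamma_t=a-a' .$$

By (11) this forces $\epsilon=\epsilon'=\kappa$ and $a=a'$, so the labels coincide. The chosen points therefore form a shallow set for $e_r$, and there are at most $W(e_r)$ of them.

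*Step 3. The label changes at most $2S-2$ times.* Let $t<t'<t''$, where $t$ and $t''$ have the same label, and put $r=r(t)$. A curve which meets a straight line of slope $\pm1$ twice agrees with it in between. Hence $\psi_r(\gamma_{t'})$ lies on this label. If $r(t')\le r$, then (12) gives $\lambda_{t'}=\lambda_t$, and $t'$ has the same label.

Thus a different label occurring between $t$ and $t''$ has a larger value of $r$. Consequently two labels $A$ and $B$ never occur in the order $A,B,A,B$. A sequence on $S$ symbols with this property has at most $2S-1$ runs [8].

*Step 4. The indices fall into at most $3S$ blocks.* For $r\ge1$ put

$$O_r(t)=\{\alpha:\ \hat f_{e_r}(\alpha)<\psi_r\ \text{at}\ \gamma_t\}.$$

This set contains the empty pattern and is closed under taking substrings.

Let $\chi=(1-\varepsilon^2)\psi_r-\varepsilon$, with $\varepsilon>0$ small. At every $\gamma_t$, the function $\hat f_{e_r}(\alpha)$ lies strictly below $\chi$ if $\alpha\in O_r(t)$, and strictly above it otherwise. If $O_r(t)\ne O_r(t+1)$, one of these functions therefore meets $\chi$ between $\gamma_t$ and $\gamma_{t+1}$. Points on the graph of $\chi$ form a shallow set, so $O_r(t)$ changes at most $W(e_r)$ times.

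Together with Step 3, this divides the indices into at most $3S$ consecutive blocks. On each block the label and all the sets $O_r$ are constant.

*Step 5. A block has at most five members.* Fix a block, and put $r=\max\{r(t),1\}$. The points $(\gamma_t,\psi_r(\gamma_t))$ of the block lie on its label. We suppose that the label has slope $-1$; in the other case the order of the indices is reversed. Since the original set is shallow, $\psi(\gamma_t)-\psi_r(\gamma_t)$ is strictly increasing on the block.

For any pattern $\alpha$, define patterns $\alpha_\ell,\dots,\alpha_r$ as follows. Put $\alpha_\ell=\alpha$. To obtain $\alpha_{j-1}$, remove from $\alpha_j$ its longest prefix in $O_j$ if $e_j$ is a left child, and its longest suffix in $O_j$ if $e_j$ is a right child. These maps are the same throughout the block, and they have two properties.

(a) If $\alpha'$ is a substring of $\alpha$, then $\alpha'_j$ is a substring of $\alpha_j$. At each stage, the part of $\alpha_j'$ which overlaps the string removed from $\alpha_j$ lies in $O_j$, and so it is removed too.

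(b) If $\alpha_r$ is not empty, then $(\alpha^+)_r=(\alpha_r)^+$. At each stage the string removed from $\alpha_j$ is a proper prefix or suffix, and so the same string is removed from $(\alpha_j)^+$.

We claim that, for $t$ in the block and $r\le j\le\ell$,

$$f_{v_j}(\alpha^t_j)=\psi_j=\psi_{j+1}-|\alpha^t_j|L_{v_j}\quad\text{at }\gamma_t. \tag{13}$$

For $j=\ell$ this is Lemma 3. Suppose that it holds for some $j>r$. By (12), no value of $\hat f_{e_j}$ equals $\psi_j$ at $\gamma_t$. In Lemma 2(ii), a division of $\alpha_j^t$ which gives $e_j$ a pattern outside $O_j$ therefore has value greater than $\psi_j$. In every other division the term from $e_j$ is less than $\psi_j$, so the least term from $v_{j-1}$ among these divisions equals $\psi_j$. By Lemma 2(i) that term is $\hat f_{v_{j-1}}(\alpha^t_{j-1})$. Lemma 3 now gives (13) for $j-1$.

Summing (13), we obtain

$$\psi(\gamma_t)-\psi_r(\gamma_t)=\sum_{j=r}^{\ell}|\alpha_j^t|L_{v_j}.$$

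The left side is strictly increasing. By (a), no $\alpha^t$ is a substring of an earlier pattern of the block. Thus the patterns of the block are distinct, and none is shorter than the first. Let $t_0$ be the first index, and write $\alpha=\alpha^{t_0}$.

Suppose that some $\alpha^t$ in the block contains $\alpha^+$. By (13) the pattern $\alpha_r$ is not empty, so (a) and (b) show that $\alpha_r^t$ contains $(\alpha_r)^+$. Using (13) and the slope of the label, we find

$$f_{v_r}\big((\alpha_r)^+\big)(\gamma_{t_0})\le f_{v_r}(\alpha_r^t)(\gamma_{t_0})\le\psi_r(\gamma_t)+\gamma_t-\gamma_{t_0}=\psi_r(\gamma_{t_0})=f_{v_r}(\alpha_r)(\gamma_{t_0}).$$

This contradicts Lemma 2(iii). Hence every pattern of the block has length $|\alpha|$, $|\alpha|+1$ or $|\alpha|+2$, and differs from $\alpha^+$. There are five such patterns, and (10) follows. □

We can now prove the main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every instance of PLP or CAP which has an optimal solution, and for every $k$,*

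$$\mathrm{SLC}_\eta(Z_k)\le Cn^5m,\qquad\text{where }\eta=m^{-Cn}.$$

*Consequently the method of Theorem A, given a starting pair as described there, solves the instance exactly in $O(n^6m^{5/2}\log m)$ iterations.*

**Proof.** If $F$ is infinite, then the normalized function $V$ is identically $0$ or $\infty$. Otherwise, take an interval $J$ from Lemma 4, and let $\tilde F$ be the function obtained from $F$ by the corresponding replacement.

Choose an interior point on each maximal linear piece of $\tilde F$. These points form a shallow set, since both slopes occur between any two of them. Now $\tilde F+n$ is the function $\hat f_{\rm root}(\alpha^*)$ for the replaced data. Lemma 5 therefore shows that $\tilde F$ has at most $15n^5$ pieces. Thus $F$, and hence $H$, has at most $15n^5(5M+1)$ pieces. The function $H$ extends continuously to $g=0$, where (7) still holds by Lemma 1.

We now restore the constraints at $s_0$ by taking the minimum of $H$ and at most $M$ affine functions. The minimum of two piecewise linear functions has at most twice as many pieces as they have together, so $O(n^5m)$ pieces remain. By (3), (4) and (7), we obtain a continuous piecewise linear function with $O(n^5m)$ pieces which is within a factor $m^{O(n)}$ of $Z_k$. Dividing by this factor proves the first assertion.

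The second follows from Theorem A, since $\log(m/\eta)=O(n\log m)$. □

## 4. General Chebyshev systems

Continuous functions $\phi_1,\dots,\phi_n$ form a *Chebyshev system* if $\det[\phi_j(s_i)]\ne0$ whenever $s_1<\dots<s_n$. Alternation theorems hold for every such system, so one might expect Theorem 1 to extend as well. We show that it does not.

The example is a polyhedral version of the tower of geometric means in [3]. We analyse it on a logarithmic scale, as in [1]. Its rate of growth is of the kind found by Carstensen [4] for parametric shortest paths.

Fix $d\ge1$, an even integer $K\ge6$, and $t>1$. Take a complete binary tree of height $d$, with a variable $x_v$ at each of its $n=2^{d+1}-1$ vertices. Call the root and all left children *positive*, and all right children *negative*.

Let $v$ have height $j\ge1$, left child $v_1$ and right child $v_2$, and put $t_j=t^{1/K^j}$. For integers $0\le k\le K$ define

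$$Q_{v,k}(x)=\begin{cases}t_j^{-k}x_{v_1}+t_j^{k}x_{v_2}-x_v,&v\text{ positive},\ k\text{ even},\\ t_j^{-1}\big(t_j^{-k}x_{v_1}+t_j^{k}x_{v_2}\big)-x_v,&v\text{ negative},\ k\text{ odd}.\end{cases}$$

Consider the problem

$$\begin{array}{lll}\text{TLP}&\text{minimize}&\text{the sum of }x_v\text{ over the negative leaves},\\ &\text{subject to}&Q_{v,k}(x)\ge0\ \text{ for all the forms above},\\ &&0\le x_v\le1\ \text{ at the leaves},\qquad x_{\rm root}\ge0 .\end{array}$$

It has $m\le2^dK$ constraints and optimal value $0$. Upper bounds pass from the leaves to the root, and lower bounds then pass from the root to the leaves, so the feasible region is bounded. A strictly feasible point is obtained by putting $\tfrac12$ at the leaves and giving each other variable half of its largest permitted value.

Let $Z$ be the function $Z_k$ for the constraint $x_{\rm root}\ge0$, and put $R=t_d^2$.

**Lemma 6.** *There are $K^d/2$ numbers $g$, for which the intervals $(g/R,gR)$ are disjoint subsets of $[t^{-2},1]$, such that*

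$$Z(g/R)+Z(gR)/R\le(2\cdot4^d/R)\,Z(g). \tag{14}$$

**Proof.** For $0\le\gamma\le1$, let $\xi_j$ be the distance from $\gamma$ to the nearest even multiple of $K^{-j}$. Then $\xi_0=\gamma$. With $0\le k\le K$, we have

$$\min_{k\text{ even}}|\xi_{j-1}-kK^{-j}|=\xi_j,\qquad \min_{k\text{ odd}}|\xi_{j-1}-kK^{-j}|-K^{-j}=-\xi_j .$$

For $v$ of height $j$, put $X_v=t^{-\gamma\pm\xi_j}$, using the sign of $v$. By induction on $j$, a feasible point with gap at most $t^{-2\gamma}$ has $x_v\le2^jX_v$. The same identities show that $2^{-d}X$ is such a point. Therefore

$$2^{-d}\,t^{-\gamma+\xi_d}\le Z(t^{-2\gamma})\le2^d\,t^{-\gamma+\xi_d}.$$

Take $g=t^{-2\gamma}$, where $\gamma$ is an odd multiple of $K^{-d}$. Passing from $g$ to $gR$ leaves $t^{-\gamma+\xi_d}$ unchanged, while passing to $g/R$ divides it by $R$. This gives (14). □

We next put the constraint forms in order. For a leaf, let $Y_v$ be the list with the single entry $x_v$. For any other vertex, let $Y_v$ consist of $Y_{v_1}$, then the $Q_{v,k}$ in increasing order of $k$, then $Y_{v_2}$. Let $A$ be the matrix whose rows are the forms $(x_{\rm root},Y_{\rm root})$. It has rank $n$, and every constraint of TLP bounds one entry of $Ax$.

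**Lemma 7.** *For every $x$, the sequence $Ax$ has at most $n-1$ changes of sign, zeros being ignored.*

**Proof.** A small perturbation of $x$ cannot destroy a change of sign, so we may assume that no variable or form vanishes. Let $n_v$ be the number of vertices in the subtree with root $v$. We show that $(x_v,Y_v,x_v)$ has at most $n_v-1$ changes. This is clear at a leaf.

At any other vertex, consider first the sequence

$$(x_v,\ x_{v_1},\ (Q_{v,k})_k,\ x_{v_2},\ x_v). \tag{15}$$

The numbers $t_j^kQ_{v,k}$ are values at increasing positive points of a quadratic. This quadratic has the sign of $x_{v_1}$ at $0$ and the sign of $x_{v_2}$ at infinity. We may suppose that $x_v>0$.

- If $x_{v_1}$ and $x_{v_2}$ are both positive, the quadratic gives at most two changes and the ends of (15) give none.
- If their signs differ, the quadratic gives one change and the ends give one.
- If both are negative, every $Q_{v,k}$ is negative and the ends give two changes.

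Thus (15) has at most two changes.

Now, in $(x_v,Y_v,x_v)$, insert $x_{v_1}$ on both sides of $Y_{v_1}$ and $x_{v_2}$ on both sides of $Y_{v_2}$. This does not reduce the number of changes. By induction the new sequence has at most $(n_{v_1}-1)+(n_{v_2}-1)+2=n_v-1$ of them. □

**Theorem 2.** *Let $d\ge1$, let $K\ge6$ be even, and let $0<\rho<1$. There is a Chebyshev system $\phi_1,\dots,\phi_n$ on $\mathbb R$, with $n=2^{d+1}-1$, and a linear program with the following properties.*

(i) *It has $m\le2^dK$ constraints, each bounding $\sum_jx_j\phi_j(s)$ from above or below at an integer $s$. Its feasible region is bounded and contains a strictly feasible point.*

(ii) *For some $g_0>0$, every polygonal path in $\mathcal N(\rho)$ which takes the duality gap from at least $1$ to at most $g_0$ has at least $K^d/2$ segments.*

*For $K=2^d$ and $d\ge3$, this number is at least $\tfrac12m^{(\log_2m)/4}$.*

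**Proof.** Choose $t$ so large that $2\cdot4^d/R<\rho/(2m)$. At each of the numbers $g$ of Lemma 6 we then have

$$Z(g/R)+Z(gR)/R<\frac{\rho}{2m}Z(g). \tag{16}$$

We use two classical facts from [10]. First, if a matrix with $n$ independent columns has the property in Lemma 7, then its non-zero minors of order $n$ all have the same sign. Second, for $0<\varepsilon<1$, every minor of the kernel $\varepsilon^{(s-s')^2}$ with increasing arguments is positive. Put

$$\phi_j(s)=\sum_i\varepsilon^{(s-i)^2}A_{ij}.$$

By the Cauchy–Binet formula these functions form a Chebyshev system.

Replace $A_{ij}$ by $\phi_j(i)$ in the constraints of TLP. As $\varepsilon\to0$, the new matrix tends to $A$. Since TLP has a bounded feasible region and a strictly feasible point, its optimal value and each $Z(g)$ with $g>0$ depend continuously on the matrix. For small $\varepsilon$ the new problem therefore satisfies (i) and the finitely many inequalities (16).

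Put $g_0=t^{-2}$, and consider a path as in (ii). Suppose that none of its vertices has duality gap in $(g/R,gR)$, where $g$ is one of the numbers of Lemma 6. Then a single segment contains pairs with duality gaps $g/R$, $g$ and $gR$.

Along this segment both the duality gap and the slack measured by $Z$ are affine. The middle pair is a convex combination of the other two, with weight at most $1/R$ on the last. By the upper bound in (1), its slack is at most $Z(g/R)+Z(gR)/R$. Together with (16), this contradicts the lower bound in (1).

Each of the $K^d/2$ intervals therefore contains the duality gap of a vertex of the path. Finally, $K=2^d$ gives $m\le4^d$ and $K^d=2^{d^2}$. □

The same example shows that the factor $m$ in the bound on $\mathrm{SLC}_\eta$ in Theorem 1 cannot be reduced. Take TLP with $d=1$, and fix the variable of the positive leaf at $1$. This leaves two variables and $m=K/2+4$ constraints. After a linear change of variables every row has the form $w_i(1,s_i)$, so we have an instance of PLP with $n=2$. Inequality (14) still holds. For any prescribed $\eta>0$ it gives $\mathrm{SLC}_\eta(Z)\ge m-4$ once $t$ is large.

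Theorem 1 counts iterations of the method of [2] in exact arithmetic, and makes no assertion about the rescaling algorithm of [9]. We have no reason to think that the exponent $5$ is best possible. We also do not know whether the rate in Theorem 2 is the worst that can occur, that is, whether every discretized Chebyshev system has straight line complexity $m^{O(\log n)}$.
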